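# Undecidability of dynamic relations in minimal liftings of sampled processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling conceals linear dynamic relations among the components of a stationary process. Georgiou and Lindquist proposed to recover them by lifting the sampled model to a finer time scale and selecting the lifting with the most relations. We study this rule for exact spectral data with simple poles, liftings of minimal order, and no prior bound on bandwidth. For almost every model without feedthrough that has $m$ noise inputs, $p$ outputs and $n$ states, $m<p\le n$, the rule recovers the time scale and the spectral density, up to an unavoidable sign alternation in discrete time. Yet no algorithm can carry out the rule on all data. For certain fixed $p$ and $n$, it is undecidable whether a sampled spectral density with rational coefficients has a minimal lifting with even one relation. There is also a single continuous-time system for which it is undecidable at which sampling frequencies the rule identifies its relation. Counting the relations of continuous-time models remains impossible when any fixed number of extra states is allowed.

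## I. Introduction

Suppose that a stationary vector process is recorded every $h$ time units, and that we ask whether one of its components is an exactly filtered version of the others. At the native time scale, such a relation $y=T(s)u$ makes the spectral density singular. Sampling superposes frequency bands, and the density of the samples is typically nonsingular.

Georgiou and Lindquist [1] drew attention to this effect and proposed a remedy. Among the models that reproduce the samples, in continuous time or with a step $h/q$, one should choose a model with the largest number of relations. They showed how to compute such a *lifting* from the principal logarithm, or from a root, of the state matrix. Two questions remain. Does the rule select the true model? And can the selection be carried out?

We answer both. As in [1], the sampled density is known exactly and a lifting keeps the state dimension. We assume simple poles. We assume no bound on bandwidth, so every branch of the logarithm competes.

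The first answer is yes for almost every model in the class of Theorem 2, however slow the sampling. The second answer, our main result, is no. Given a polynomial $f$, we construct a process whose continuous-time liftings are indexed by the integer vectors $\xi$, and whose lifting $\xi$ has a relation exactly when $f(\xi)=0$. Detecting a relation therefore contains Hilbert's tenth problem. No structure is imposed on the competing models. The polynomial is enforced by the data, the order, and the nonnegativity of a spectral density.

Section II describes all continuous-time liftings of given data. Section III proves generic recovery. Section IV turns polynomials into processes, and Section V derives the undecidability theorems. Section VI discusses earlier work and the scope of the results.

## II. Liftings and their aliases

Let $\Omega=2\pi/h$ be the sampling frequency. A prime denotes the transpose, a star the conjugate transpose, and $\operatorname{Her}X=X+X^*$.

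A *model* is a real, stable, stationary system with normalized noise $w$ and $p$ outputs, of one of the forms
$$
\begin{aligned}
&dx=Fx\,dt+G\,dw, &&\zeta=Hx &&(\text{step }\tau=0),\\
&x_{k+1}=Fx_k+Gw_k, &&\zeta_k=Hx_k+Jw_k &&(\text{step }\tau=h/q,\ q=1,2,\dots).
\end{aligned}
$$
Its *order* is the dimension of $x$. With $R(t)=\mathrm E\,\zeta(t)\zeta(0)'$, its spectral density $\Phi(i\omega)$ is $\int R(t)e^{-i\omega t}dt$ or $\tau\sum_l R(l\tau)e^{-i\omega l\tau}$, respectively. If $\Phi$ has rank $m$ almost everywhere, the model has $p-m$ *dynamic relations* [1].

The *data* are the matrices $R(lh)$, or equivalently $\Psi(z)=\sum_{l\in\mathbb Z}R(lh)z^{-l}$. We call them *simple of order $n$* if
$$
R(lh)=\sum_{j=1}^n R_jz_j^{\,l}\qquad(l\ge0),\tag{1}
$$
where the $z_j$ are distinct, $0<|z_j|<1$, and each $R_j$ has rank one. We write $\bar j$ for the index of $\bar z_j$.

In any model that reproduces (1), each $z_j$ is an eigenvalue of $e^{Fh}$ or of $F^q$, respectively. The order is therefore at least $n$. Throughout, a **lifting** is a model of order exactly $n$ that reproduces (1). Liftings with the same step and the same density are identified.

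In a lifting, $F$ has simple eigenvalues $\mu_j$, or $e^{\mu_j\tau}$ if $\tau>0$, where $e^{\mu_jh}=z_j$. The sequences $(z_j^{\,l})_{l\ge1}$ are linearly independent, so the covariance equals $\sum_jR_je^{\mu_jt}$ at every $t\ge0$ on the time axis of the lifting. Hence
$$
\Phi(i\omega)=\sum_{j=1}^n\operatorname{Her}\big(R_j\varphi_\tau(i\omega-\mu_j)\big),\qquad
\varphi_0(z)=\frac1z,\quad \varphi_\tau(z)=\frac\tau2\coth\frac{\tau z}2 .\tag{2}
$$
Conversely, let $\tau=0$ and $\mu_{\bar j}=\bar\mu_j$, and suppose that (2) is positive semidefinite for all $\omega$. It is then a real rational density of McMillan degree $2n$ that vanishes at infinity. Such a density has a real, stable, strictly proper spectral factor of degree $n$ [2], and so it belongs to a lifting.

For $\tau=h/q$ we shall use
$$
\varphi_\tau(z)=\sum_{l\in\mathbb Z}\frac1{z+ilq\Omega},\qquad
\Big|\varphi_\tau(z)-\frac1z\Big|\le\tau\quad\text{for }|\operatorname{Im}z|\le \frac{q\Omega}2,\tag{3}
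$$
where the sum is taken symmetrically. The inequality holds because $|\coth u-1/u|\le1+2/\pi$ on the strip $|\operatorname{Im}u|\le\pi/2$, by the maximum principle.

For $\tau=0$, the partial sum of (2) over a set $S$ of indices has the expansion
$$
\frac{K_S}{i\omega}+O(\omega^{-2}),\qquad K_S=\sum_{j\in S}(R_j-R_j^*).\tag{4}
$$
If $K_S\neq0$, then for every large $\omega$ this partial sum has a negative eigenvalue at $\omega$ or at $-\omega$.

A negative $z_j$ rules out continuous-time liftings. Otherwise the candidates are $\mu_j=h^{-1}\log z_j+i\Omega k_j$, with the principal logarithm and integers $k_{\bar j}=-k_j$. They are organized as follows.

**Theorem 1.** *For simple data with no negative $z_j$, the vectors $k$ that give continuous-time liftings form a finite, possibly empty, union of sets*
$$
k^0+\sum_{a=1}^g\mathbb Z\,(\mathbf 1_{S_a}-\mathbf 1_{\bar S_a}),\qquad g\ge0 .
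$$
*Here $S_1,\bar S_1,\dots,S_g,\bar S_g$ are nonempty and pairwise disjoint, and at $k^0$ the partial sum of (2) over each $S_a$ is positive semidefinite. In particular, $K_{S_a}=0$.*

*Proof.* Up to a common translation, there are finitely many pairs $(S,k|_S)$ in which the values of $k|_S$ have diameter at most $D$. For each pair whose partial sum is not positive semidefinite, fix a frequency at which it has a negative eigenvalue. Every term of (2) decays away from its pole. So there is $N(D)$ such that indices $j$ with $k_j$ farther than $N(D)$ from all values of $k|_S$ cannot remove that negative eigenvalue.

Put $t_0=0$ and $t_{a+1}=\max\{t_a+1,N((n-1)t_a)\}$. Let $k$ give a lifting, and sort its entries. There are $n-1$ gaps between consecutive entries, so for some $a\le n-1$ no gap lies in $(t_a,t_{a+1}]$. Cut the list at the gaps exceeding $t_a$. The resulting groups have diameter at most $(n-1)t_a$ and are more than $t_{a+1}$ apart. Each group therefore has a positive semidefinite partial sum.

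Conjugation permutes the groups, and a self-conjugate group is centered at zero. The other groups come in pairs $S,\bar S$. Translating such a pair by opposite integers preserves reality and positivity. These translations bring $k$ to a vector $k^0$ with entries bounded by $(n-1)t_{n-1}$, so only finitely many families occur. ∎

**Example 1.** The classical scalar function $R(t)=2\operatorname{Re}[(g+i\beta)e^{(-1+i\theta)|t|}]$ has the Fourier transform
$$
\psi_{g,\theta}(\omega)=\frac{4\big[(g+\beta\theta)\omega^2+(g-\beta\theta)(1+\theta^2)\big]}{(1+(\omega-\theta)^2)(1+(\omega+\theta)^2)} .\tag{5}
$$
This is nonnegative exactly when $|\beta\theta|\le g$. For $\beta=0$ every alias $\theta+\Omega k$ is admissible, whereas $\beta\ne0$ confines the frequency to a bounded interval. We shall use both kinds of behavior.

## III. Generic recovery of the relations and the time scale

Consider a true model with step $\tau$, with $J=0$, and with $m$ noise inputs. Put
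$$
\kappa_0(z)=z,\qquad \kappa_\tau(z)=\frac2\tau\sinh\frac{\tau z}2 .
$$
The zero set of $\kappa_\tau$ is the group $L_\tau=(2\pi i/\tau)\mathbb Z$, with $L_0=\{0\}$.

Choose complex coordinates in which $F$ is diagonal, with entries $\lambda_j$, or $e^{\lambda_j\tau}$ if $\tau>0$. Let $\eta_j$ be the columns of $H$. Let $\gamma_j'$ be the rows of $G$, multiplied by $\tau^{-1/2}e^{-\lambda_j\tau/2}$ if $\tau>0$. The Lyapunov equation gives
$$
R_j=-\sum_l\frac{\gamma_j'\gamma_l}{\kappa_\tau(\lambda_j+\lambda_l)}\,\eta_j\eta_l' .
$$
A lifting with step $\tilde\tau$ has $\mu_j=\lambda_j+\Delta_j$ with $\Delta_j\in i\Omega\mathbb Z$. Since it is real, its density is $\sum_j[R_j\varphi_{\tilde\tau}(s-\mu_j)+R_j'\varphi_{\tilde\tau}(-s-\mu_j)]$ at $s=i\omega$. The identity $\varphi(a)+\varphi(b)=\kappa(a+b)/(\kappa(a)\kappa(b))$ turns this into
$$
\sum_{j,l}\frac{\eta_j}{\kappa_{\tilde\tau}(s-\mu_j)}\;
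\frac{\gamma_j'\gamma_l\,\kappa_{\tilde\tau}(\mu_j+\mu_l)}{\kappa_\tau(\lambda_j+\lambda_l)}\;
\frac{\eta_l'}{\kappa_{\tilde\tau}(-s-\mu_l)} .\tag{6}
$$
For the true model the middle factor is the matrix $(\gamma_j'\gamma_l)$, of rank at most $m$. Other choices generically raise the rank.

**Theorem 2.** *Fix $h>0$, a step $\tau\in\{0,h,h/2,\dots\}$, and integers $1\le m<p\le n$. For Lebesgue-almost every stable $(F,G,H)$ of these dimensions, with $J=0$, the data are simple of order $n$ and have only finitely many continuous-time liftings. Moreover, every lifting with at least $p-m$ relations has step $\tau$. Its density is that of $(F,G,H)$ or, if $\tau=h/q$ with $q$ even, possibly that of $(-F,G,H)$.*

*Proof.* Near a real triple with simple nonzero eigenvalues, $\lambda_j$ and $R_j$ are holomorphic in $(F,G,H)$. Each expression considered below depends only on $(\lambda_j,R_j)$ and is meromorphic in $(\lambda,\eta,\gamma)$. If it vanishes on a set of real triples of positive measure, it vanishes on a complex neighborhood, and hence for all complex $(\lambda,\eta,\gamma)$. There are countably many expressions, so it suffices to show that none vanishes identically.

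This is clear for $R_j$ and for $e^{\lambda_jh}-e^{\lambda_lh}$, so the data are simple almost everywhere. If $S\neq\emptyset$ and $S\cap\bar S=\emptyset$, then $K_S=\sum_SR_j-\sum_{\bar S}R_j'$. This is nonzero when only one $\eta_j$ is nonzero, with $j\in S$ and $\gamma_j'\gamma_j\ne0$. Theorem 1 now gives finiteness.

Next fix $\tilde\tau$ and $\Delta$, and suppose that the leading minor of order $m+1$ of (6) vanishes identically. Take any $j\neq l$ and a set $I$ of $m+1$ indices containing both. Let the $\eta$'s indexed by $I$ be the first $m+1$ unit vectors, and let the others be zero. Let $\gamma_j=\gamma_l$ be the first unit vector of $\mathbb C^m$, and let the remaining $\gamma$'s indexed by $I$ be the other unit vectors.

The minor is then a nonzero function times the $2\times2$ minor of the middle factor on $\{j,l\}$. Since $\kappa(a+b)^2-\kappa(2a)\kappa(2b)=\kappa(a-b)^2$, its vanishing says that
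$$
\Big(\frac{\kappa_{\tilde\tau}(\mu_j-\mu_l)}{\kappa_{\tilde\tau}(\mu_j+\mu_l)}\Big)^2
=\Big(\frac{\kappa_{\tau}(\lambda_j-\lambda_l)}{\kappa_{\tau}(\lambda_j+\lambda_l)}\Big)^2
$$
identically in the independent variables $\lambda_j\pm\lambda_l$. Comparing zeros and poles gives $L_{\tilde\tau}=L_\tau+(\Delta_j\pm\Delta_l)$. Thus $\tilde\tau=\tau$ and $\Delta_j\pm\Delta_l\in L_\tau$ for all $j\ne l$.

If $\tau=0$, then $\Delta=0$. If $\tau=h/q$, the numbers $e^{\Delta_j\tau}$ are all $1$ or all $-1$. They are $q$th roots of unity, so the second case requires even $q$. ∎

The exception is unavoidable, since $\zeta_k$ and $(-1)^k\zeta_k$ agree at even times.

## IV. Polynomials to processes and back

Fix a nonzero polynomial $f\in\mathbb Q[\xi_1,\dots,\xi_\nu]$ of degree at most $d$, where $\nu,d\ge1$. We build $\nu+1$ clusters of poles. The poles in a cluster can only be aliased together. Cluster $0$ is held at one frequency by the mechanism of Example 1, and the frequencies of the others represent the unknowns.

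**The relation.** Take the letters $0,\dots,\nu,\bar0,\dots,\bar\nu$. Let $\mathcal W$ be the set of words of length at most $2(\nu+1)d$, including the empty word $\emptyset$. Conjugation acts on words letter by letter. Put $p=|\mathcal W|+1$.

Let $e_\emptyset$ and $e_\bullet$ be two standard unit vectors of $\mathbb R^p$. Assign to each pair $\{w,\bar w\}$ of nonempty words its own two further unit vectors $e^{(1)},e^{(2)}$, and set $e_w=e^{(1)}+ie^{(2)}$ and $e_{\bar w}=\bar e_w$. The vectors $e_\bullet$ and $e_w$, $w\in\mathcal W$, form a basis of $\mathbb C^p$.

For real frequencies $\vartheta=(\theta_0,\dots,\theta_\nu)$, put
$$
\sigma_j=s+1-i\theta_j,\qquad\sigma_{\bar j}=s+1+i\theta_j ,
$$
and let $\sigma_w$ be the product of these factors over the letters of $w$. Consider the $p-1$ vectors
$$
e_\bullet,\qquad \sigma_je_{wj}-e_w\quad(wj\in\mathcal W,\ j\text{ any letter}).\tag{7}
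$$
On the imaginary axis they are independent, by triangularity with respect to word length. Their left annihilator is spanned by the row vector $\ell(s)$ defined by
$$
\ell e_\bullet=0,\qquad \ell e_w=1/\sigma_w .\tag{8}
$$
For real $s$ we have $\sigma_{\bar w}=\bar\sigma_w$, so $\ell$ has real coefficients.

Define the homogeneous polynomial
$$
\hat f(\vartheta)=\theta_0^{\,d}\,f\Big(\frac{\theta_1-\theta_0}{4\theta_0},\dots,\frac{\theta_\nu-\theta_0}{4\theta_0}\Big).
$$
Substitute $\theta_j=(\sigma_{\bar j}-\sigma_j)/(2i)$ and divide by $\prod_{j=0}^\nu(\sigma_j\sigma_{\bar j})^d$. The result can be written as $\sum_{w\in\mathcal W}b_w/\sigma_w$, with $b_w\in\mathbb Q(i)$ independent of $s$ and $\vartheta$. Set $c=\operatorname{Re}\sum_wb_we_w\in\mathbb Q^p$. Both $\ell$ and this quotient are real for real $s$, so
$$
\ell(s)\,c=\frac{\hat f(\vartheta)}{\prod_{j=0}^\nu\big((s+1)^2+\theta_j^2\big)^d}.\tag{9}
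$$
In particular $c\ne0$. The vector $c$ lies in the span of (7) exactly when $\hat f(\vartheta)=0$.

**The clusters.** There are $(p-2)/2$ words $v=wj$ that end in an unbarred letter. Assign to them the distinct integers $a_v\in\{2,4,\dots,p-2\}$, and define the columns
$$
U_v(s)=\frac{(s+1)e_v-e_w}{(s+a_v)(s+a_v+1)},\qquad U_\bullet(s)=\frac{e_\bullet}{s+1}.
$$
Cluster $j$ consists of the columns $U_v$ with last letter $j$. Cluster $0$ also contains $U_\bullet$.

For $a=1,\dots,p-1$, exactly one column, labeled $v(a)$, has a pole at $-a$. Let $\eta_a$ be its residue, and place the index $a$ in the cluster of that column. The two residues of $U_{wj}$ form a basis of the plane spanned by $e_{wj}$ and $e_w$. Different columns give different planes.

Let $\Gamma$ be a real symmetric matrix indexed by the columns, block diagonal with respect to the clusters. With $\mathbf U_j$ the matrix of columns of cluster $j$ and $\Gamma_j$ its block, partial fractions give
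$$
\Theta_j(\omega):=\mathbf U_j(i\omega)\Gamma_j\mathbf U_j(i\omega)^*
=\sum_{a\in\text{cluster }j}\operatorname{Her}\frac{\rho_a}{i\omega+a},\qquad
\rho_a=\eta_a\sum_b\frac{\Gamma_{v(a)v(b)}}{a+b}\,\eta_b^* .
$$
Say that $S\subset\{1,\dots,p-1\}$ *cuts a cluster* if it contains some but not all indices of that cluster. We claim that for such $S$ the linear function of $\Gamma$
$$
\sum_{a\in S}(\rho_a-\rho_a^*)=\sum_{a\in S,\ b\notin S}\Gamma_{v(a)v(b)}\frac{\eta_a\eta_b^*-\eta_b\eta_a^*}{a+b}\tag{10}
$$
is not identically zero.

If $S$ separates the two indices $a,b$ of one column $v$, the coefficient of $\Gamma_{vv}$ is nonzero, because $\eta_a$ and $\eta_b$ are independent. Otherwise some cluster has a column $v$ inside $S$ and a column $\tilde v$ outside. The coefficient of $\Gamma_{v\tilde v}$ is then $X-X^*$, where $X=\sum\eta_a\eta_b^*/(a+b)$, summed over $v(a)=v$ and $v(b)=\tilde v$. If neither column is $U_\bullet$, the Cauchy matrix $(1/(a+b))$ is invertible, so the ranges of $X$ and $X^*$ are two different planes. If one column is $U_\bullet$, one of these ranges is spanned by $e_\bullet$ and the other is orthogonal to $e_\bullet$. In both cases $X\ne X^*$, which proves the claim.

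Avoiding finitely many proper subspaces, we compute a rational $\Gamma$ with $\|\Gamma-I\|<1/3$ for which (10) is nonzero whenever $S$ cuts a cluster. Taking $S=\{a\}$ shows that each $\rho_a$ has rank one.

**The process.** For $\theta\ge1$ choose a rational $\beta$ with $1/4<\beta\theta<1/3$. Put $R_1=\rho_1+i\beta e_\bullet e_\bullet'$ and $R_a=\rho_a$ for $a\ge2$. Since $\eta_1=e_\bullet$, the matrix $R_1$ also has rank one. Define
$$
R(t)=\tfrac12cc'e^{-t}+2\operatorname{Re}\sum_{a=1}^{p-1}R_ae^{(-a+i\theta)t}\qquad(t\ge0).\tag{11}
$$
Replacing the frequency $\theta$ by $\theta_j$ in cluster $j$, with the residues unchanged, gives the candidate density
$$
\Phi_\vartheta(i\omega)=\frac{cc'}{1+\omega^2}
+\sum_{j=0}^\nu\Big[\Theta_j(\omega-\theta_j)+\overline{\Theta_j(-\omega-\theta_j)}\Big]
+\psi_{0,\theta_0}(\omega)\,e_\bullet e_\bullet' .\tag{12}
$$
It has two properties.

**(A)** *If $|\theta_0|\ge3\theta$, then $e_\bullet'\Phi_\vartheta e_\bullet$ is negative at $\omega=0$ or for all large $\omega$.*

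Indeed, this entry is $\psi_{g,\theta_0}$ with $g=\Gamma_{\bullet\bullet}/2<2/3$, whereas $|\beta\theta_0|>3/4$. Now use (5).

**(B)** *If $\theta_0=\theta$, then $\Phi_\vartheta\ge0$. Its rank at every $\omega$ is $p-1$ if $\hat f(\vartheta)=0$, and $p$ otherwise.*

To see this, subtract $2/3$ from $\Gamma_{\bullet\bullet}$ and replace $\psi_{0,\theta}$ by $\psi_{1/3,\theta}$. The sum (12) is unchanged. The new $\Gamma$ is still positive definite and $\psi_{1/3,\theta}\geq0$, so all terms are now positive semidefinite. The range of their sum is spanned by $c$ and the vectors (7), and (9) gives the rank.

**Clusters cannot be broken.** Sample (11) at a frequency $\Omega\ge4\theta$. Consider any expression (2) for these data, with any step, whether positive or not. The exponent attached to $R_a$ is $-a+i(\theta+\Omega k_a)$. All other exponents have imaginary parts in $-\theta+\Omega\mathbb Z$ or in $\Omega\mathbb Z$. Call the expression *broken* if $k_a$ is not constant on some cluster. When $\tau=h/q$, the integers $k_a$ are compared modulo $q$.

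By (4), we can compute rationals $\omega_0,\varepsilon>0$ with the following property. Whenever $S$ cuts a cluster, $\sum_{a\in S}\operatorname{Her}(\rho_a/(i\omega+a))$ has an eigenvalue below $-2\varepsilon$ at $\omega_0$ or at $-\omega_0$.

**(C)** *There is a computable $\theta_{\min}$, independent of $\Omega$ and of the step, such that for $\theta\ge\theta_{\min}$ every broken expression has an eigenvalue below $-\varepsilon$ at some frequency $\theta+\Omega k\pm\omega_0$, $k\in\mathbb Z$.*

Choose $k$ so that $S=\{a:k_a=k\}$ cuts a cluster. Let $\theta>3\omega_0$, and evaluate at $\omega=\theta+\Omega k\pm\omega_0$. We have $\tau\le h\le\pi/(2\theta)$ and $\beta<1/(3\theta)$. By (3), the terms indexed by $S$ differ from $\operatorname{Her}(\rho_a/(\pm i\omega_0+a))$ by $O(1/\theta)$.

Every other exponent has its imaginary part at distance at least $2\theta/3$ from $\omega$, modulo $q\Omega$ if $\tau>0$. By (3), these terms are $O(1/\theta)$ as well. The constants depend only on $p$, $\|c\|$ and the $\|\rho_a\|$. Taking $\theta$ large makes the total error less than $\varepsilon$, which proves (C).

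We collect the construction in one statement.

**Theorem 3.** *Let $\theta\ge\theta_{\min}$ and $\Omega=4\theta\alpha$ with real $\alpha\ge1$. Then (11) is the covariance of a continuous-time model. Its samples are simple of order $n=2p-1$, where $p$ depends only on $\nu$ and $d$, and $\Psi>0$ on the unit circle. Moreover:*

*i) The continuous-time liftings correspond bijectively to the points $\xi\in\alpha\mathbb Z^\nu$. The point $\xi=0$ gives the model (11).*

*ii) The lifting $\xi$ has exactly one relation if $f(\xi)=0$, and none otherwise. The relation has the form $y=T_\xi(s)u$ with $T_\xi$ stable and strictly proper. Different zeros $\xi$ give different $T_\xi$.*

*iii) No discrete-time lifting has a relation.*

*Proof.* The first assertion is (B) with all $\theta_j=\theta$. The numbers $e^{-h}$ and $e^{(-a\pm i\theta)h}$ are distinct because $0<\theta h\le\pi/2$, so the data are simple.

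By (C), a continuous-time lifting has the form (12) with $\theta_j\in\theta+\Omega\mathbb Z$. Any $\theta_0\ne\theta$ in this set satisfies $|\theta_0|\geq3\theta$, so (A) forces $\theta_0=\theta$. By (B), all choices of $\theta_1,\dots,\theta_\nu$ give liftings, and their poles distinguish them. Writing $\theta_j=\theta+4\theta\xi_j$ proves i).

Since $\hat f(\vartheta)=\theta^df(\xi)$, property (B) gives the number of relations. Let $y=e_\emptyset'\zeta$, let $u$ consist of the other components, and write $\ell=(-T_\xi,\,1)$ accordingly. By (8), $T_\xi$ is stable and strictly proper. It determines $\xi$ through the poles of the functions $\ell e_j$. This proves ii).

A discrete-time lifting is also unbroken. By (3), its density is the sum of the translates of (12) over $q\Omega\mathbb Z$, with the first term possibly shifted in frequency. The translates of the bracketed terms have a positive definite sum. Indeed, a null vector would be orthogonal to each column of each $\mathbf U_j$ at infinitely many points, and hence to every $\eta_a$. It would likewise be orthogonal to every $\bar\eta_a$, and these vectors together span $\mathbb C^p$.

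The function $\psi_{0,\theta_0}$ has integral zero, so the sum of its translates is nonnegative at some frequency. There the density is nonsingular. By analyticity it is nonsingular almost everywhere, which proves iii). For $q=1$, the same argument applied to the decomposition in (B) shows that $\Psi>0$ everywhere. ∎

**Example 2.** Take $f=\xi_1^2-61\xi_2^2+1$ and $\alpha=1$. The smallest positive solution of this Pell equation is $(29718,3805)$. Every continuous-time lifting whose pole frequencies are below $29717\,\Omega$ in absolute value therefore has full rank. Yet infinitely many liftings have a relation.

## V. Can a hidden relation be detected?

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [3]. For every recursively enumerable set $\mathcal A\subset\mathbb Z^r$, there is an integer polynomial $g$ such that $a\in\mathcal A$ exactly when $g(a,\xi)=0$ for some integer vector $\xi$.

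In the next theorem the input is a matrix of rational functions with rational coefficients. The value of $h$ plays no role, since it only fixes the unit of time.

**Theorem 4.** *There are fixed integers $p,n$ for which the following problem is undecidable. Given $\Psi\in\mathbb Q(z)^{p\times p}$ that is simple of order $n$, positive definite on the unit circle, and known to have a continuous-time lifting, determine whether some lifting has a dynamic relation. This holds whether all steps are admitted or only continuous time.*

*Proof.* Take $g$ for a nonrecursive, recursively enumerable $\mathcal A\subset\mathbb Z$. Given $a$, put $f=g(a,\cdot)$. If this is the zero polynomial, use $f=\xi_1$ instead. The numbers $\nu$ and $d$, and hence $p$ and $n$, can be fixed independently of $a$.

Compute a rational $r\in(0,1)$ so close to $1$ that $\theta=\pi/(2\log(1/r))$ exceeds $\theta_{\min}$. Compute $\beta$, and take $\alpha=1$. Then $e^{-h}=r$ and $\theta h=\pi/2$. The numbers $z_j$ in (1) are $r$ and $\pm ir^b$ for $1\le b\le p-1$. They and the $R_j$ are defined over $\mathbb Q(i)$ and occur with their conjugates. So $\Psi$ has rational coefficients, computable from $a$. By Theorem 3, a lifting with a relation exists exactly when $a\in\mathcal A$. ∎

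Thus no algorithm computes the largest number of relations among the liftings. Nor is there a computable bound on the branches that must be inspected, since it would bound the search for a zero of $f$.

Knowing the true system does not tell us whether the rule identifies it, either.

**Theorem 5.** *Let $\mathcal S$ be any recursively enumerable set of rational numbers in $(1,2)$. There is a continuous-time model with exactly one dynamic relation, with a density over $\mathbb Q(s)$, and with simple poles satisfying $|\operatorname{Im}\lambda|\le1/4$, such that for every real sampling frequency $\Omega\ge1$:*

*i) if $\Omega\notin\mathcal S$, the model is the only lifting of its samples that has a relation;*

*ii) if $\Omega\in\mathcal S$, there are infinitely many liftings with pairwise different relations.*

*Proof.* Choose an integer polynomial $g(a,b,w)$ that has an integer zero $w$ exactly for the integer pairs with $b>0$ and $a/b\in\mathcal S$. Let $\xi=(t,a,b,w,u,v)$, where $u$ has four components and $t,v$ are scalars. Put $f=f_1^2+f_2^2+f_3^2$, with
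$$
\begin{aligned}
f_1&=t^{1+\deg g}\,g(a/t,b/t,w/t),\qquad f_2=a-tb,\\
f_3&=(t-1)(2-t)v^2-\big(t^2+a^2+b^2+|w|^2+|u|^2\big).
\end{aligned}
$$
Apply Theorem 3 with a rational $\theta$, and slow time by the factor $4\theta$. Then $\alpha=\Omega$, and the poles have imaginary parts $0$ and $\pm1/4$. Since $f(0)=0$, the model has exactly one relation.

Let $\xi\in\Omega\mathbb Z^\nu$ be a nonzero root of $f$. If $t\notin(1,2)$, then $f_3=0$ forces $t,a,b,w,u$ to vanish, and then $v=0$. Hence $t\in(1,2)$. Since $t$ is a multiple of $\Omega\geq1$, we get $t=\Omega$. Now $(a,b,w)/t$ is an integer zero of $g$, and $f_2=0$ gives $\Omega=a/b\in\mathcal S$. This proves i).

Conversely, let $\Omega=a_0/b_0\in\mathcal S$, with $g(a_0,b_0,w_0)=0$. Put $\xi=\Omega\,(1,a_0,b_0,w_0,u_0,b_0N)$. Then $f_1=f_2=0$, and $f_3=0$ reads
$$
|u_0|^2=(a_0-b_0)(2b_0-a_0)N^2-(1+a_0^2+b_0^2+|w_0|^2).
$$
By the four-square theorem, this has a solution $u_0\in\mathbb Z^4$ for every large integer $N$. This proves ii). ∎

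For nonrecursive $\mathcal S$ we obtain one fixed system whose identifiability is undecidable as a function of the sampling frequency. Every frequency in question is at least four times that of its fastest mode.

Finally, the obstruction to counting relations survives when the order may exceed the minimum.

**Theorem 6.** *There is a constant $C$ such that, for every integer $M\ge1$, no algorithm separates the following two classes of simple data with rational coefficients, where $n$ denotes the order of the data:*

*i) some continuous-time lifting has $M$ relations;*

*ii) for every $K\ge0$, each continuous-time model of order $n+K$ that reproduces the data has at most $CK$ relations.*

*Proof.* Take $f$ and $p$ from the proof of Theorem 4, and stack $M$ independent processes. The $l$th is (11), built with $\theta/p^l$ in place of $\theta$ and run $p^l$ times faster. Its poles are $-p^l$ and $-ap^l\pm i\theta$, so all poles are distinct. Sample at $\Omega=4\theta$, with $\theta$ large and $e^{-h}$ rational as before.

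By (4), one pair $\omega_0,\varepsilon$ serves in (C) for all $M$ processes. All lower bounds on $\theta$ in this proof are computable from $f$ and $M$. If $f$ has an integer zero, Theorem 3 gives i). We show that ii) holds otherwise.

Let a model of order $n+K$, with density $\tilde\Phi$, reproduce the data. At most $K$ of the $z_j$ are multiple eigenvalues of $e^{Fh}$. Each of the others contributes a term of the form (2) to $\tilde\Phi$. The remaining modes occupy at most $2K$ states. Delete the channels of the at most $K$ processes that own a multiple $z_j$. What is left of $\tilde\Phi$ is
$$
\operatorname{diag}(\Phi^{(l)})+E\ \ge0 .
$$
Here $\Phi^{(l)}$ is a real expression (2) for process $l$. The rational matrix $E$ is Hermitian on the imaginary axis, vanishes at infinity, and has McMillan degree at most $4K$. In particular, $\operatorname{rank}E\le4K$.

*At most $4K$ blocks are broken.* We have $\int\operatorname{tr}\tilde\Phi\,d\omega=2\pi\operatorname{tr}R(0)$, which does not depend on $\theta$. Each interval $\theta+\Omega k+[\theta/3,2\theta/3]$ therefore contains a point where $\tilde\Phi=O(1/\theta)$. The blocks are also $O(1/\theta)$ there, since their pole frequencies lie in $\theta\mathbb Z$. For large $\theta$ we get $E<(\varepsilon/2)I$ at these points, uniformly in $K$ and in the competing model.

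Between consecutive such points lies exactly one pair $\theta+\Omega k\pm\omega_0$. Suppose that (C) assigns $b_k$ broken blocks to this pair. At one of its two frequencies, at least $b_k/2$ blocks have an eigenvalue below $-\varepsilon$. There $E$ has at least $b_k/2$ eigenvalues above $\varepsilon$, and each of them crosses the level $\varepsilon/2$ twice. Hence $\det(E-(\varepsilon/2)I)$ has at least $\sum_kb_k$ zeros, counted with multiplicity. It is a nonzero rational function of degree at most $4K$, so $\sum_kb_k\le4K$.

*At most $8K$ unbroken blocks have cluster $0$ displaced.* By (A), each such block fails to be positive semidefinite at $\omega=0$ or at all large $\omega$. At any one frequency at most $4K$ blocks can fail, because $\operatorname{rank}E\le4K$.

At least $M-13K$ blocks remain. They are nonsingular by (B), since $f$ has no integer zero. Thus $\operatorname{rank}\tilde\Phi\ge(M-13K)p-4K$, and ii) holds with $C=13p+4$. ∎

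## VI. Concluding remarks

Aliasing in stochastic models has a long history. Phillips [4] described the ambiguity of the matrix logarithm. Hansen and Sargent [5] observed that positivity in general leaves only finitely many aliases. Theorem 1 develops their observation and describes the infinite families as well. Estimation theory commonly removes the ambiguity by bounding the pole frequencies, as in [6].

In discrete time, the sign ambiguity of Theorem 2 goes back to Palm and Nijman [7]. Identification of subsampled scalar autoregressions is studied in [8], and generic identifiability from mixed-frequency data in [9]. The relations of a low-rank process at its native time scale are analyzed in [10]. In Theorem 2 every component is sampled slowly, the native step is unknown, and rank alone selects among the liftings.

The closest predecessor of our negative results is the theorem of Cubitt, Eisert and Wolf [11] that the embedding problems for Markov matrices and quantum channels are NP-hard. The idea of storing integer unknowns in the branches of a logarithm is theirs. Their unknowns take the values $0$ and $1$, and their result tolerates errors in the data. Here the unknowns are unbounded, and a rank condition on exact data imposes an arbitrary polynomial equation on them. The vectors (7) adapt Valiant's representation of polynomials by determinants [12].

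The results have limits. The dimensions in Theorem 4 are large, and we have not tried to reduce them. The constructed processes are exceptional, as Theorem 2 leads one to expect. We make no claim about models of unrestricted order or about estimation from finite records.

For the lifting rule of [1], applied to exact simple data, the conclusions are these.

a) For almost every rank-deficient model in the class of Theorem 2, the rule finds the native time scale and the relations without a Nyquist assumption, up to the sign alternation in discrete time.

b) No algorithm carries out the rule on all data, and none decides whether it identifies a given system.

c) The obstruction lies in the infinite families of Theorem 1. A prior bound on bandwidth, or the condition $K_S\neq0$ for every nonempty $S$ disjoint from $\bar S$, leaves finitely many continuous-time liftings to compare.
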